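# Quadruply robust estimation of marginal structural models with patient-specific nuisance models and unmeasured time-invariant confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal analyses of electronic health records must account for confounding and for outcomes recorded only at covariate-driven visits. The quadruply robust estimator of Coulombe and Yang does so when all confounders and visit predictors are measured. We show that its four robustness scenarios survive when an arbitrary unmeasured, time-invariant trait affects treatment, visits and outcome, and every regression coefficient of the four working models differs between patients. We assume discrete time, bounded variables, positivity, within-patient variation of the regressors, and geometric mixing given the trait. With $n$ patients, our estimator is root-$n$ consistent and asymptotically normal. It needs $O(\log n)$ time points per patient beyond the study window if the assumptions condition on the whole past, and $O(\log^2 n)$ if they condition only on the trait and current covariates. When all four models are correct, it is first-order equivalent to the quadruply robust estimator on that window with every patient's coefficients known. Records of length at least of order $\log n$ are necessary for uniform root-$n$ estimation.

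## 1 Introduction

Electronic health records follow many patients through repeated treatment decisions. Two features complicate their use for causal inference: treatments depend on prognosis, and outcomes are measured when patients seek care. Inverse probability of treatment weights address the first (Robins et al., 2000) and inverse intensity of visit weights the second (Lin et al., 2004). Coulombe et al. (2021) combined the two.

Coulombe and Yang (2023) added two outcome regressions to obtain the doubly augmented, doubly inverse weighted (AAIIW) estimator. Their main result is that it is consistent if one of two models for confounding and one of two models for observation are correct. Rotnitzky et al. (2017) study this form of robustness for general longitudinal functionals. These results require all confounders and visit predictors to be measured. Yet lasting traits such as frailty or attitude to care are rarely recorded, and they plausibly affect prescriptions, visits and outcomes together.

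Repeated measurements carry information about such traits. Liang et al. (2009) use it through latent variables shared by an outcome model and a visit model, both of which must be correct. Arkhangelsky and Imbens (2022) obtain doubly robust identification of weighted effects with fully observed outcomes. For marginal structural models, the closest work is Blackwell and Yamauchi (2021), who put a unit-specific intercept in a correct propensity model and let the record length grow in proportion to $n$.

The obstacle is the incidental parameter bias (Neyman and Scott, 1948). Corrections of fixed order still need a record length polynomial in $n$ (Hahn and Kuersteiner, 2011; Bonhomme et al., 2024). Errors exponentially small in the record length are known for discrete regressors and a time-homogeneous outcome (Chernozhukov et al., 2013), and for logit models with a unit-specific intercept and strictly exogenous covariates (Davezies et al., 2021; see also Dhaene and Weidner, 2023). When covariates respond to earlier responses, even a common logit slope can be unidentified from records of fixed length (Bonhomme et al., 2023).

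This paper proves the four robustness scenarios of Coulombe and Yang with exchangeability required only given an unmeasured trait, and with all intercepts and slopes patient-specific. The regressors may be continuous, nonstationary and subject to feedback, and the baseline visit rate remains unspecified. The main tool is a recursion that estimates a patient's inverse weight with exponentially small bias under feedback. We know of no earlier multiply robust root-$n$ estimator under such heterogeneity.

Besides boundedness and within-patient variation, we need two things that Coulombe and Yang do not: a record length growing like $\log n$ or $\log^2 n$, and a mixing condition. We prove that logarithmic growth is necessary and that the mixing condition cannot simply be deleted.

## 2 Methods

### 2.1 Notation

We observe $n$ independent, identically distributed patients at times $t=1,\dots,L$. The patient index $i$ is omitted when possible. At time $t$, $K_t$ denotes the measured confounders, which may include lagged variables, $A_t\in\{0,1\}$ the treatment, and $M_t$ the mediators and other visit predictors. Put $V_t=(K_t,A_t,M_t)$. The outcome $Y_t$ is seen when the visit indicator $R_t=\mathrm dN(t)$ equals one, so the record at time $t$ is $O_t=(V_t,R_t,R_tY_t)$.

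Each patient has a time-invariant trait $U$, with an arbitrary law on a standard Borel space. It need not be observed. Measured baseline covariates are counted as part of $U$.

We write $E_n$ for the average over patients, or over ordered pairs $(i,l)$ of distinct patients. The Euclidean and operator norms are $|\cdot|$, and the $L^q$ norm is $\|\cdot\|_q$.

### 2.2 Causal Estimand

Let $Y_t^a$ be the potential outcome under treatment $a$ at time $t$. For a study window $1,\dots,\tau$, the estimand is
$$\beta_1=\frac1\tau\sum_{t=1}^\tau E(Y_t^1-Y_t^0).$$
Under the marginal structural model $E(Y_t^a)=\beta_0+\beta_1a$, this is the treatment coefficient for every $\tau$. The times after $\tau$ will be used to learn each patient's nuisance functions.

### 2.3 Causal Assumptions

The assumptions come in two versions. In *version C* (current), $H_t=U$. In *version S* (sequential), $H_t=(U,O_1,\dots,O_{t-1})$. One version is used throughout. Define
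$$e_t=\mathrm{pr}(A_t=1\mid H_t,K_t),\qquad m_t(a)=E(Y_t\mid H_t,K_t,A_t=a),$$
$$\rho_t=\mathrm{pr}(R_t=1\mid H_t,V_t),\qquad \mu_t=E(Y_t\mid H_t,V_t),$$
and $w_t=A_t/e_t-(1-A_t)/(1-e_t)$. Fix a known $\epsilon\in(0,1/2)$.

**Table 1.** Causal assumptions, for every $t$

| Assumption | Definition |
|---|---|
| Consistency | $Y_t=Y_t^{A_t}$ |
| Positivity of treatment | $\epsilon\le e_t\le1-\epsilon$ |
| Positivity of observation | $\rho_t\ge\epsilon$ |
| Latent exchangeability of treatment | $Y_t^a\perp A_t\mid H_t,K_t$ for $a=0,1$ |
| Latent exchangeability of observation | $Y_t\perp R_t\mid H_t,V_t$ |

These give $E(Y_t^a)=E\{m_t(a)\}$ and
$$E\{R_t(Y_t-\mu_t)\mid H_t,V_t\}=0,\qquad E(\mu_t\mid H_t,K_t,A_t)=m_t(A_t).\tag{1}$$
The exchangeability assumptions of Coulombe and Yang correspond to version C with $U$ containing only measured baseline confounders.

### 2.4 Novel Estimator

Choose regressor vectors $b_{1t}=b_1(K_t)$, $b_{2t}(a)=b_2(a,K_t)$, $b_{3t}=(1,f(V_t)^T)^T$ and $b_{4t}=b_4(V_t)$ of fixed dimensions, and write $b_{2t}=b_{2t}(A_t)$. Working models 1 to 4 are
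$$e_t=\mathrm{expit}(\theta_1^Tb_{1t}),\qquad m_t(a)=\theta_2^Tb_{2t}(a),\qquad \rho_t=\lambda_0(t)\exp(\theta_3^Tb_{3t}),\qquad \mu_t=\theta_4^Tb_{4t}.$$
Model $j$ is *correct* if its equation holds for all $t\le L$ for some function $\theta_j=\theta_j(U)$ with $|\theta_j|\le1/\epsilon$. The baseline rate $\lambda_0$ is common to all patients and otherwise arbitrary. Constant $\theta_j$ give the logistic, proportional rate and linear models used by Coulombe and Yang.

**Table 2.** Robustness scenarios: ✓ means correct with patient-specific coefficients, and X means unrestricted

| Scenario | 1: treatment | 2: outcome given $K$ | 3: visits | 4: outcome given $V$ |
|---|---|---|---|---|
| (a) | ✓ | X | ✓ | X |
| (b) | X | ✓ | X | ✓ |
| (c) | X | ✓ | ✓ | X |
| (d) | ✓ | X | X | ✓ |

We use three regularity conditions.

**Condition 1 (boundedness).** The outcomes and all regressor vectors have norm at most $1/\epsilon$.

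**Condition 2 (within-patient variation).** For a fixed integer $h\ge0$ and all $j,t$, $E(b_{j,t+h}b_{j,t+h}^T\mid H_t)\succeq\epsilon I$.

**Condition 3 (mixing given the trait).** For all $t,g$, the law of $\{U,(O_s)_{s\le t},(O_s)_{s>t+g}\}$ is within total variation distance $\epsilon^{-1}e^{-\epsilon g}$ of the law that makes the two stretches independent given $U$ and keeps their conditional laws.

The lag $h$ accommodates regressors such as the previous treatment. Baseline covariates need no regressors of their own, because the coefficients absorb them.

**Layout.** Put $\Gamma=2\epsilon^{-4}$, $\eta=\Gamma^{-2}$, $B=2+e^{\Gamma^2}$ and $D=\lceil C_1\log n\rceil$. After the window we place four successive blocks of times, one for each model. Each block consists of batches $j=0,\dots,D$ of sizes
$$k_0=D,\qquad k_j=C_2\lceil D/j^2\rceil\quad(j\ge1),$$
so it has at most $(1+3C_2)D$ times. Here $C_1,C_2$ are fixed positive integers.

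In version S, the times of a block are consecutive and $D$ unused times precede the block. This takes $O(\log n)$ times after the window. In version C, $D$ unused times precede every time of every block, which takes $O(\log^2n)$ times.

**The recursion.** Suppose a block supplies regressors $x_s$ and $y_s$ successes out of $q_s$. The logistic score of batch $j$ is
$$S_j(\vartheta)=\frac1{k_j}\sum_{s\in\text{batch }j}x_s\{y_s-q_s\,\mathrm{expit}(\vartheta^Tx_s)\}.$$
Let $\tilde\theta$ maximize the logistic likelihood of batch 0 over $|\vartheta|\le\Gamma$, taking the maximizer of least norm. For a given $x$, define functions of $z$ near zero by
$$F_0(z)=e^{-(\tilde\theta+z)^Tx},\qquad F_j(z)=F_{j-1}(z)+\eta\,S_j(\tilde\theta+z)^T\int_0^1\nabla F_{j-1}(uz)\,\mathrm du.\tag{2}$$
Let $\hat F(x)$ be $F_D(0)$ truncated to $[-Bn^{1/40},Bn^{1/40}]$. Only Taylor coefficients of degree at most $D$ enter its computation.

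To see why this works, let $\theta$ be the true coefficient. Then $F_j(\theta-\tilde\theta)$ is a martingale starting at $e^{-\theta^Tx}$. Meanwhile $F_j$ approaches a constant function geometrically fast, so its value at the unknown point $\theta-\tilde\theta$ can be read off at zero. Estimating successive Taylor terms from separate observations is familiar from higher-order influence functions (Robins et al., 2008). Recursion (2) needs neither independent nor identically distributed observations.

**Weights.** Apply (2) to block 1 of patient $i$ with $(x_s,q_s,y_s)=(b_{1s},1,A_s)$, obtaining $\hat F_i$. Estimate $w_t$ by
$$\hat w_{it}=(2A_{it}-1)\big[1+\hat F_i\{(2A_{it}-1)b_{1it}\}\big].$$

For visits, we eliminate $\lambda_0$ by comparing two patients at the same time, as in the partial likelihood of Cox (1972). Put $x_{ilt}=(1,f(V_{it})^T,-f(V_{lt})^T)^T$. Apply (2) to block 3 with $(x_s,q_s,y_s)=(x_{ils},R_{is}+R_{ls},R_{is})$, obtaining $\hat F_{il}$. Then $\hat v_{ilt}=\hat F_{il}(x_{ilt})$ estimates $\rho_{lt}/\rho_{it}$. The mean of that ratio over patient $l$ is $\pi_t/\rho_{it}$, where $\pi_t=E(R_t)$. We estimate $\pi_t$ by $\hat\pi_t=\max(\epsilon/2,E_nR_t)$.

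Weights from an incorrect model can be large, so we rescale them. With $\mathcal T$ the union of the window and block 2, put
$$\hat\chi_1=\frac{B}{\max\{B,\max_{t\le\tau}(E_n\hat w_t^{16})^{1/16}\}},\qquad \hat\chi_3=\frac{B}{\max\{B,\max_{t\in\mathcal T}(E_n\hat v_t^{16})^{1/16}\}}.$$

**Outcome models.** We use a batched form of the decorrelating weights of Deshpande et al. (2018). Given regressors $x_s$ on a block, let $G_j$ be the average of $x_sx_s^T$ over batch $j$. Set $\omega_s=0$ on batch 0, and
$$W_0=I,\qquad W_j=W_{j-1}(I-\eta G_j),\qquad \omega_s=\eta k_j^{-1}W_{j-1}x_s\quad(s\in\text{batch }j,\ j\ge1).\tag{3}$$
This gives $\omega_{4is}$ from $x_s=R_sb_{4s}$ on block 4, and $\omega_{2is}$ from $x_s=b_{2s}$ on block 2. Define
$$\hat\theta_{4i}=\sum_s\omega_{4is}R_{is}Y_{is},\qquad \hat\mu_{it}=\hat\theta_{4i}^Tb_{4it},$$
$$\tilde Y_{ilt}=\hat\mu_{it}+\frac{\hat\chi_3\hat v_{ilt}}{\hat\pi_t}R_{it}(Y_{it}-\hat\mu_{it}),\qquad \hat\theta_{2il}=\sum_s\omega_{2is}\tilde Y_{ils}.$$
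The regression of a doubly robust pseudo-outcome follows Rotnitzky et al. (2017).

**The estimator.** We propose $\hat\beta_1=E_nZ$, where
$$Z_{il}=\frac1\tau\sum_{t=1}^\tau\Big[\hat\theta_{2il}^T\{b_{2it}(1)-b_{2it}(0)\}+\hat\chi_1\hat w_{it}(\tilde Y_{ilt}-\hat\theta_{2il}^Tb_{2it})\Big].\tag{4}$$

For its standard error, write $Z_{il}=\sum_{t\in\mathcal T}c_{it}\tilde Y_{ilt}$. Here $c_{it}=\hat\chi_1\hat w_{it}/\tau$ in the window and $c_{is}=\omega_{2is}^T\xi_i$ in block 2, with
$$\xi_i=\frac1\tau\sum_{t=1}^\tau\{b_{2it}(1)-b_{2it}(0)-\hat\chi_1\hat w_{it}b_{2it}\}.$$
Put $J_{ilt}=c_{it}(\tilde Y_{ilt}-\hat\mu_{it})$, and let $\hat\sigma^2$ be the sample variance of
$$\hat\phi_i=\frac1{n-1}\sum_{l\ne i}(Z_{il}+Z_{li})-\sum_{t\in\mathcal T}(E_nJ_t)\frac{R_{it}}{\hat\pi_t}.$$

### 2.5 Efficiency and Asymptotic Properties

In Theorems 1 and 2, $C_1$ and $C_2$ exceed thresholds depending only on $\epsilon$, $h$ and the regressor dimensions, and $L$ is large enough for the layout above. The law of the data and $\tau\le n$ may change with $n$, so the conclusions are uniform.

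**Theorem 1 (quadruple robustness).** *Assume Table 1 and Conditions 1 and 2.*

*(i) Suppose that Condition 3 and one scenario of Table 2 hold. Then $n^{1/2}(\hat\beta_1-\beta_1)=O_p(1)$, and $\hat\sigma-\sigma_n\to0$ in probability for a bounded deterministic sequence $\sigma_n$. If $\liminf\sigma_n>0$, then*
$$n^{1/2}(\hat\beta_1-\beta_1)/\hat\sigma\to N(0,1)\quad\text{in distribution.}$$

*(ii) In version S and scenario (a), the same conclusions hold without Condition 3 for the doubly weighted estimator obtained by setting all $\omega_{2is}$ and $\omega_{4is}$ to zero.*

**Theorem 2 (oracle equivalence).** *Assume Table 1 and Conditions 1–3. If all four models are correct, then $\hat\beta_1=E_n\varphi+o_p(n^{-1/2})$, where*
$$\varphi=\frac1\tau\sum_{t=1}^\tau\Big[m_t(1)-m_t(0)+w_t\Big\{\mu_t-m_t(A_t)+\frac{R_t}{\rho_t}(Y_t-\mu_t)\Big\}\Big].$$

The average $E_n\varphi$ is the AAIIW estimator on the window, computed with each patient's true nuisance functions. In particular, if the four models happen to be correct with common coefficients, our estimator has the same influence function as the AAIIW estimator on that window.

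**Theorem 3 (necessary record length).** *Take $b_1=b_3=1$, $b_2=b_4=(1,A)^T$ and $\epsilon\le1/10$. For every $L$ there are two laws satisfying Table 1 and Conditions 1–3 in both versions, with all four models correct, such that for every $n$ and every estimator $\check\beta$,*
$$\mathrm{pr}(|\check\beta-\beta_1|\ge9^{-L})\ge1/2$$
*under at least one of them. The laws can be chosen with completely random visits, or with completely randomized treatment.*

Uniform root-$n$ estimation therefore requires $L\ge\log n/(2\log9)-O(1)$, and either kind of unmeasured variable forces this alone. Theorem 1 with fixed $\tau$ attains this order in version S. The proofs are in Supplementary Material A and B.

## 3 Analytical study

### 3.1 Comparators

We examine two alternatives by calculation. The *pooled* estimator is AAIIW with coefficients common to all patients. The *plug-in* estimator is (4) with $\hat\chi_1=\hat\chi_3=1$ and $\hat F(x)$ replaced by $\exp(-\tilde\theta^Tx)$, where $\tilde\theta$ is fitted on $k$ time points.

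### 3.2 Results

**Proposition 1.**

*(i) There is a law satisfying the assumptions of Theorem 2 with $\beta_1=0$ at which the pooled estimator converges to $1/2$, for every fixed record length.*

*(ii) There is a law satisfying the assumptions of Theorem 1 in scenario (a) at which the plug-in estimator has bias $k^{-1}+o(k^{-1})$.*

*(iii) If Condition 3 is deleted in version C, then $\beta_1$ is not identified, whatever the record length, even when all four models are correct.*

Thus pooling is inconsistent, and the plug-in bias is negligible only if $k/n^{1/2}\to\infty$. The proof of (iii) also shows that no estimator can be consistent both on our class and at every law allowed by Coulombe and Yang. Any extension covering our class must therefore add some restriction to theirs. The proofs are in Supplementary Material C.

## 4 Discussion

Under Conditions 1–3, quadruple robustness does not require time-invariant confounders or visit predictors to be measured, or patients to share regression coefficients. In the sequential version, the record length needed for uniform root-$n$ estimation has order exactly $\log n$. In version C we leave a gap between $\log n$ and $\log^2n$.

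The results do not cover continuous time, dropout, treatments fixed at baseline, or unmeasured confounders that vary over time. Theorem 2 compares estimators on the same window and at the scale $n^{-1/2}$. The tuning constants were chosen for the proofs and are very conservative, and we make no claim about finite-sample performance.

## Supplementary Material A

**Proof of the multiple robustness of the estimator (Theorem 1)**

The constants $c,C>0$ do not depend on $n$, $\tau$ or the law. We use three standard facts.

- The average of $k$ real martingale differences bounded by $b$ exceeds $u$ in absolute value with probability at most $2e^{-ku^2/(2b^2)}$ (Azuma, 1967).
- For a function $X_{il}$ of two patients bounded by $b$, the same bound holds for $E_nX-EX$ with $k=\lfloor n/2\rfloor$ (Hoeffding, 1963).
- For square-integrable $X$, $E_nX-EX$ differs from $n^{-1}\sum_i\{E(X_{il}+X_{li}\mid\text{patient }i)-2EX\}$ by at most $C\|X\|_2/n$ in $L^2$ (Hoeffding, 1948).

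### A.1 One block

Number the times of a block $s=1,2,\dots$. Let $(x_s,q_s,y_s)$ be adapted to a filtration $(\mathcal G_s)$, with $0\le y_s\le q_s\le2$ and
$$|x_s|\le\Gamma,\qquad E(q_sx_sx_s^T\mid\mathcal G_{s-h-1})\succeq\Gamma^{-1}I\quad(s>h).\tag{A1}$$
In this subsection all expectations and $L^q$ norms are conditional on $\mathcal G_0$, and the bounds hold almost surely.

**Lemma 1.** *Let $\theta$ and $x$ be $\mathcal G_0$-measurable with norms at most $\Gamma$. Assume (A1) and*
$$E[x_s\{y_s-q_s\,\mathrm{expit}(\theta^Tx_s)\}\mid\mathcal G_{s-1}]=0.\tag{A2}$$
*For $C_1,C_2$ large enough,*
$$|E\hat F(x)-e^{-\theta^Tx}|\le C/n,\qquad \|\hat F(x)-e^{-\theta^Tx}\|_{16}\le CD^{-1/2}.$$

*Proof. Step 1: concentration.* Let $G_j$ be the batch average of $q_sx_sx_s^T$, and put $\Delta_j=\{\Gamma^{-1}-\lambda_{\min}(G_j)\}_+$. Discard the first $h$ terms of the batch, which are positive semidefinite. Centre each remaining term at its mean given $\mathcal G_{s-h-1}$. Along each residue class modulo $h+1$, the centred terms are bounded martingale differences. Applying Azuma's inequality to each coordinate, (A1) and (A2) give
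$$\mathrm{pr}\{\Delta_j+|S_j(\theta)|>u\mid\text{past of batch }j\}\le Ce^{-ck_ju^2},\tag{A3}$$
with constants not depending on $C_1,C_2$. The conditional $L^{41}$ norm of this variable is therefore at most $Ck_j^{-1/2}$.

Let $c_*=\min_{|u|\le\Gamma^2}\mathrm{expit}'(u)$. Optimality of $\tilde\theta$ on the ball gives $S_0(\tilde\theta)^T(\tilde\theta-\theta)\ge0$. Hence
$$c_*\lambda_{\min}(G_0)|\tilde\theta-\theta|^2\le\{S_0(\theta)-S_0(\tilde\theta)\}^T(\tilde\theta-\theta)\le|S_0(\theta)|\,|\tilde\theta-\theta|.$$
Since $|\tilde\theta-\theta|\le2\Gamma$, it follows that $|\tilde\theta-\theta|\le C\{|S_0(\theta)|+\Delta_0\}$. Thus
$$\mathrm{pr}(|\tilde\theta-\theta|>u)\le Ce^{-cDu^2}.\tag{A4}$$
Set
$$\gamma=\eta c_*/(4\Gamma),\qquad r=\gamma/(4\Gamma),\qquad \Omega=\{|\tilde\theta-\theta|\le\gamma r\}.$$

*Step 2: contraction.* Write a scalar or vector power series as $F(z)=\sum_{k\ge0}\alpha_k[z,\dots,z]$, with $\alpha_k$ symmetric and $k$-linear. Define $\|F\|_*=\sum_kr^k|\alpha_k|$, where $|\alpha_k|$ is the supremum of $|\alpha_k[z_1,\dots,z_k]|$ over unit vectors.

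Put $\Phi_j(z)=z+\eta S_j(\tilde\theta+z)$. If $\alpha_k$ are the coefficients of $F_{j-1}$, then (2) reads
$$F_j(z)=F_{j-1}(0)+\sum_{k\ge1}\alpha_k[z,\dots,z,\Phi_j(z)].$$
Symmetrizing a multilinear map does not increase its norm. So with $\nu_j=\|F_j-F_j(0)\|_*$ and $\kappa_j=\|\Phi_j\|_*/r$,
$$\nu_0\le C,\qquad \nu_j\le\kappa_j\nu_{j-1},\qquad |F_j(0)-F_{j-1}(0)|\le\nu_{j-1}\eta|S_j(\tilde\theta)|/r.\tag{A5}$$

We bound the three parts of $\Phi_j$.

- Its constant term has norm at most $\eta|S_j(\theta)|+|\tilde\theta-\theta|$, because $S_j$ is $\Gamma^2$-Lipschitz.
- Its linear part is $I-\eta\mathcal I_j$, where $\mathcal I_j=-\nabla S_j(\tilde\theta)$ satisfies $c_*G_j\preceq\mathcal I_j\preceq\Gamma^2I$. This has norm at most $1-4\gamma+\Delta_j$.
- The function expit is analytic and bounded by one on the strip $|\mathrm{Im}\,u|\le\pi/2$, so its Taylor coefficients at real points are at most one in absolute value. The terms of degree at least two thus contribute at most $\eta\sum_{k\ge2}2\Gamma^{k+1}r^k\le4\Gamma r^2=\gamma r$ to $\|\Phi_j\|_*$.

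Hence $\kappa_j$ is bounded, all the series converge on $|z|\le r$, and on $\Omega$,
$$\kappa_j\le1-2\gamma+\Delta_j+|S_j(\theta)|/r.$$
By (A3) and $k_j\ge C_2$, we can choose $C_2$ so that on $\Omega$ the $L^{41}$ norm of $\kappa_j$, given the past of batch $j$, is at most $1-\gamma$. Iterated conditioning gives
$$E(\nu_j^{41}\mid\mathcal G_D)^{1/41}\le C(1-\gamma)^j\quad\text{on }\Omega.\tag{A6}$$
Here $\mathcal G_D$ is the information at the end of batch 0.

*Step 3: bias and error before truncation.* On $\Omega$, the point $z_*=\theta-\tilde\theta$ has norm at most $r$. By (2), $F_j(z_*)-F_{j-1}(z_*)$ is the inner product of $S_j(\theta)$ with a bounded vector measurable with respect to the past of batch $j$. It has conditional mean zero by (A2). Also $F_0(z_*)=e^{-\theta^Tx}$ and $|F_D(z_*)-F_D(0)|\le\nu_D$. Therefore
$$\big|E[\{F_D(0)-e^{-\theta^Tx}\}1_\Omega]\big|\le C(1-\gamma)^D.\tag{A7}$$

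Next, $|F_0(0)-e^{-\theta^Tx}|\le C|\tilde\theta-\theta|$ and $|S_j(\tilde\theta)|\le|S_j(\theta)|+\Gamma^2|\tilde\theta-\theta|$. By (A3)–(A6) and $k_j^{-1/2}\le jD^{-1/2}$,
$$\|\{F_D(0)-e^{-\theta^Tx}\}1_\Omega\|_{41}\le CD^{-1/2}+C\sum_{j=1}^D(1-\gamma)^{j-1}(k_j^{-1/2}+D^{-1/2})\le CD^{-1/2}.\tag{A8}$$

*Step 4: truncation.* Choose $C_1$ so that $(1-\gamma)^D$ and $\mathrm{pr}(\Omega^c)$ are at most $Cn^{-2}$. On $\Omega$, truncation changes the mean by at most
$$E\{|F_D(0)|^{41}1_\Omega\}/(Bn^{1/40})^{40}\le C/n.$$
It does not increase the distance to $e^{-\theta^Tx}\le B$. On $\Omega^c$ the error is at most $Cn^{1/40}$. Together with (A7) and (A8), this proves both claims. ∎

**Lemma 2.** *Assume (A1) with $q_s=1$. For $C_1,C_2$ large enough, the weights (3) satisfy*
$$\sum_s\omega_sx_s^T=I-W_D,\qquad \|W_D\|_{16}\le C/n,\qquad \sum_s\|\omega_s\|_{16}\le C,\qquad \sum_s\|\omega_s\|_2^2\le C/D.$$

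*Proof.* Batch $j$ contributes $\eta W_{j-1}G_j=W_{j-1}-W_j$ to the first sum, which telescopes. We have $|I-\eta G_j|\le1-2\gamma+\Delta_j$, and the bound (A3) for $\Delta_j$ used only (A1). As in (A6), $\|W_j\|_{16}\le(1-\gamma)^j$. Hence $\|\omega_s\|_{16}\le C(1-\gamma)^j/k_j$ in batch $j$. Summing, with $1/k_j\le j^2/D$, gives the remaining claims. ∎

### A.2 Separating the blocks

Let $P$ be the law of a patient's trait and records. Define *stretches* as follows: in version S they are the window and the four blocks; in version C they are the window and the individual block times. Let $Q$ make the stretches independent given $U$, keeping their conditional laws.

Detach one stretch at a time using Condition 3, as in Yu (1994). The laws of the traits and used records of all $n$ patients under $P$ and $Q$ are then within total variation distance $CnDe^{-\epsilon D}$. This tends to zero if $C_1\epsilon\ge2$. It therefore suffices to prove Theorems 1(i) and 2 under $Q$.

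In version S, the trait and any single stretch have the same law under $P$ and $Q$. We compute their expectations under $P$, with the filtration of $U$ and the whole past. In version C we use $Q$ and the filtration of $U$ and the block's earlier records. In both cases, the law of a block record $O_s$ given the past is its law given $H_s$.

We now check the hypotheses of the lemmas. Conditions 1 and 2 and $\rho_s\ge\epsilon$ give (A1) for blocks 1, 2 and 4. If model 1 is correct, (A2) holds on block 1 with $\theta=\theta_1$.

For block 3 use the joint filtration of patients $i$ and $l$. Because $b_3$ contains an intercept, Condition 2 makes the conditional covariance of $f(V_s)$ at least $\epsilon I$. Take a vector $d=(d_0,d_1,d_2)$, and let $u$ be the mean of $d^Tx_{ils}$ given $\mathcal G_{s-h-1}$. By independence of the patients,
$$E\{(d^Tx_{ils})^2\mid\mathcal G_{s-h-1}\}\ge u^2+\epsilon(|d_1|^2+|d_2|^2)\ge\epsilon^3|d|^2/4,$$
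where we used $|d_0|\le|u|+(|d_1|+|d_2|)/\epsilon$. Since $\rho_{is}+\rho_{ls}\ge2\epsilon$, (A1) follows.

If model 3 is correct, let $\theta$ consist of the difference of the two patients' intercepts, followed by their two slope vectors. Then $|\theta|\le\Gamma$ and $\theta^Tx_{ils}=\log(\rho_{is}/\rho_{ls})$. Thus $\mathrm{expit}(\theta^Tx_{ils})=\rho_{is}/(\rho_{is}+\rho_{ls})$, which gives (A2).

Under $Q$, the arguments at which $\hat F_i$ and $\hat F_{il}$ are evaluated are independent of the fitting blocks given the traits. Lemma 1, applied for each fixed $x$, therefore applies to $\hat w$ and $\hat v$ whenever the corresponding model is correct.

### A.3 Scale factors and moments

By passing to subsequences, assume that the set of correct models does not change with $n$. Define $\chi_1,\chi_3$ like $\hat\chi_1,\hat\chi_3$, with expectations in place of averages.

The sixteenth powers of the weights are at most $Cn^{2/5}$, and $|\mathcal T|\le n+CD$. Hoeffding's inequality and a union bound give, in probability,
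$$\hat\chi_j/\chi_j\to1\quad(j=1,3),\qquad \max_{t\in\mathcal T}|\hat\pi_t/\pi_t-1|\to0.\tag{A9}$$
If model $j\in\{1,3\}$ is correct, Lemma 1 bounds the $L^{16}$ norm of its weights by $B-1+o(1)$. Then $\chi_j=1$ for large $n$, and $\hat\chi_j=1$ with probability tending to one.

A superscript $\circ$ means that $(\hat\chi_1,\hat\chi_3,\hat\pi_t)$ is replaced by $(u_1\chi_1,u_3\chi_3,\pi_t)$. Here $u_j\in\{0,1\}$, and $u_j=1$ if model $j$ is correct. Call such $(u_1,u_3)$ *admissible*.

By construction, $\|\chi_1\hat w_t\|_{16}\le B$ and $\|\chi_3\hat v_t\|_{16}\le B$. Lemma 2 does not require a correct model, so $\|\hat\theta_4\|_{16}\le C$ and $|E(\hat\theta_4\mid U)|\le C$. Hölder's inequality now gives
$$\sum_t\|c_t^\circ\|_8\le C,\qquad \|\tilde Y_t^\circ\|_8\le C,\qquad \sum_t\|J_t^\circ\|_4+\|Z^\circ\|_4\le C.\tag{A10}$$

### A.4 The mean

We show that for every admissible $(u_1,u_3)$,
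$$EZ^\circ=\beta_1+O(1/n).\tag{A11}$$

First condition on patient $i$'s trait, window and blocks 1 and 2. This fixes every $c_{it}^\circ$. The remaining randomness in $\hat v_{ilt}$ comes from block 3 and patient $l$, and that in $\hat\mu_{it}$ comes from block 4. These are conditionally independent. The conditional mean of $\tilde Y^\circ_{ilt}$ is therefore
$$\bar Y_t=\bar\mu_t+\bar v_tR_t(Y_t-\bar\mu_t),$$
where $\bar\mu_t=E(\hat\theta_4\mid U)^Tb_{4t}$ and $\bar v_t$ is the conditional mean of $u_3\chi_3\hat v_{ilt}/\pi_t$. Both are functions of $(U,V_t)$, with $|\bar\mu_t|\le C$ and $\|\bar v_t\|_{16}\le C$. By (1),
$$E(\bar Y_t\mid H_t,V_t)=\mu_t+\delta_t,\qquad \delta_t=(\bar v_t\rho_t-1)(\mu_t-\bar\mu_t).$$

If model 3 is correct, Lemma 1 and $E\rho_{lt}=\pi_t$ give $|\bar v_t-1/\rho_t|\le C/n$. If model 4 is correct, then
$$\hat\theta_4-\theta_4=-W_D\theta_4+\sum_s\omega_{4s}R_s(Y_s-\mu_s).\tag{A12}$$
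The sum is a martingale by (1), so Lemma 2 gives $|\bar\mu_t-\mu_t|\le C/n$. In either case $\|\delta_t\|_{16}\le C/n$ for all $t\in\mathcal T$.

Now replace $\tilde Y^\circ$ by $\bar Y$ in $Z^\circ$, which preserves its mean, and condition on the trait and the window. Blocks 1 and 2 are conditionally independent. We may therefore replace $u_1\chi_1\hat w_t$ by its conditional mean $\bar w_t$, a function of $(U,K_t,A_t)$, and replace the coefficient of model 2 by
$$\bar\theta_2=E\Big(\sum_s\omega_{2s}\bar Y_s\Bigm|U\Big).$$
Here $\|\bar w_t\|_{16}+\|\bar\theta_2\|_8\le C$. Put $\bar m_t(a)=\bar\theta_2^Tb_{2t}(a)$. The definition of $w_t$ gives
$$E[w_t\{m_t(A_t)-\bar m_t(A_t)\}]=E\{m_t(1)-m_t(0)-\bar m_t(1)+\bar m_t(0)\}.$$
Combining this with (1),
$$EZ^\circ-\beta_1=\frac1\tau\sum_{t=1}^\tau E\big[(\bar w_t-w_t)\{m_t(A_t)-\bar m_t(A_t)\}+\bar w_t\delta_t\big].\tag{A13}$$

The term containing $\delta_t$ is $O(1/n)$. If model 1 is correct, $|\bar w_t-w_t|\le C/n$ by Lemma 1. Suppose instead that model 2 is correct. The weight $\omega_{2s}$ is determined by the past and $(K_s,A_s)$, so (1) and Lemma 2 give
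$$\bar\theta_2-\theta_2=E\Big(-W_D\theta_2+\sum_s\omega_{2s}\delta_s\Bigm|U\Big),$$
where $W_D$ now belongs to block 2. This has $L^8$ norm at most $C/n$. In either case the other term of (A13) is also $O(1/n)$. This proves (A11) in scenarios (a)–(d).

### A.5 The limiting distribution

Let $\hat\beta(u_1,u_3)$ be the estimator computed with scale factors $u_j\chi_j$ and with the estimated $\hat\pi_t$. For admissible $(u_1,u_3)$,
$$\hat\beta(u_1,u_3)=E_nZ^\circ+\sum_t(\pi_t/\hat\pi_t-1)E_nJ_t^\circ.$$
Put $\zeta_t=E_nR_t-\pi_t$. Since $\pi_t\ge\epsilon$,
$$|\pi_t/\hat\pi_t-1|\le C|\zeta_t|,\qquad |\pi_t/\hat\pi_t-1+\zeta_t/\pi_t|\le C\zeta_t^2.$$
Also $E\zeta_t^2\le1/n$ and $\|E_nJ_t^\circ-EJ_t^\circ\|_2\le Cn^{-1/2}\|J_t^\circ\|_2$. By (A10), (A11) and Hoeffding's decomposition,
$$\hat\beta(u_1,u_3)-\beta_1=E_n\phi-E\phi+O_p(1/n),\tag{A14}$$
where
$$\phi_i=E(Z_{il}^\circ+Z_{li}^\circ\mid\text{patient }i)-\sum_t(EJ_t^\circ)R_{it}/\pi_t,\qquad \|\phi\|_4\le C.$$

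The function $\hat\beta(u_1,u_3)$ is affine in each argument, and it is $\beta_1+O_p(n^{-1/2})$ at every admissible point. Our estimator is its value at $u_j=\hat\chi_j/\chi_j$. These ratios tend to one, and for a correct model they equal one with probability tending to one. Hence
$$\hat\beta_1=\hat\beta(1,1)+o_p(n^{-1/2}).$$
From now on take $u_1=u_3=1$ and $\sigma_n^2=\mathrm{var}(\phi)$. Then (A14) gives root-$n$ consistency, and Lyapunov's theorem gives asymptotic normality when $\liminf\sigma_n>0$.

It remains to treat $\hat\sigma$. The quantities $Z$ and $J_t$ are sums of terms that differ from their $\circ$ versions by products of the ratios in (A9) or their reciprocals. The $L^2$ norms of these terms have a bounded sum, by the bounds leading to (A10). Replacing the estimated scalars therefore changes $(\hat\phi_i)$ by $o_p(1)$ in empirical $L^2$ norm. After this replacement, the average over $l$ and the sum involving $E_nJ_t^\circ$ differ from the corresponding terms of $\phi_i$ by $O(n^{-1/2})$ in $L^2$. Thus $E_n(\hat\phi-\phi)^2=o_p(1)$. Since $\|\phi\|_4\le C$, we get $\hat\sigma-\sigma_n=o_p(1)$. This proves (i).

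For (ii), work directly under $P$. The arguments of $\hat F_i$ and $\hat F_{il}$ come from the window, so they are $\mathcal G_0$-measurable in Lemma 1. Apply that lemma first to block 3, given both patients' traits and earlier records, and then to block 1. This gives
$$EZ^\circ=\frac1\tau\sum_{t=1}^\tau E\Big(w_{it}\,\frac{\rho_{lt}}{\pi_t}\,\frac{R_{it}Y_{it}}{\rho_{it}}\Big)+O(1/n)=\beta_1+O(1/n).$$
Sections A.3 and A.5 used $Q$ only through Lemma 1 and (A11), so they apply unchanged. ∎

## Supplementary Material B

**Oracle equivalence and necessary record length**

*Proof of Theorem 2.* Work under $Q$. For large $n$, $\chi_1=\chi_3=1$. By Lemma 1, $\hat w_t-w_t$ and $\hat v_{ilt}-\rho_{lt}/\rho_{it}$ tend to zero in $L^{16}$, uniformly in $t$. By (A12) and Lemma 2, $\hat\theta_4-\theta_4\to0$ in $L^2$. It is bounded in $L^{16}$, so it also converges in $L^8$. Consequently $\max_t\|\tilde Y^\circ_{ilt}-Y^*_{ilt}\|_4\to0$ for the bounded variables
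$$Y^*_{ilt}=\mu_{it}+\frac{\rho_{lt}}{\pi_t}\,\frac{R_{it}}{\rho_{it}}(Y_{it}-\mu_{it}).$$

On block 2,
$$\hat\theta_2^\circ-\theta_2=\sum_s\omega_{2s}(\tilde Y_s^\circ-Y_s^*)-W_D\theta_2+\sum_s\omega_{2s}\{Y_s^*-m_s(A_s)\}.$$
Given patient $l$, the last sum is a martingale by (1). By Lemma 2, all three terms tend to zero in $L^2$.

Define
$$Z^*_{il}=\frac1\tau\sum_{t=1}^\tau\big[m_{it}(1)-m_{it}(0)+w_{it}\{Y^*_{ilt}-m_{it}(A_{it})\}\big].$$
Hölder's inequality gives $Z^\circ-Z^*\to0$ in $L^1$, and hence in $L^2$ by (A10). Conditioning on a patient's trait and records,
$$E(Z^*_{il}\mid\text{patient }i)=\varphi_i,\qquad E(Z^*_{li}\mid\text{patient }i)=\beta_1.$$

Finally, the conditioning in A.4 gives $EJ_t^\circ=E\{c_t^\circ\bar v_tR_t(Y_t-\bar\mu_t)\}$. Given the trait and the other stretches, $c_t^\circ\bar v_t$ is determined by $V_t$ and, in version S, the earlier records of its stretch. By (1), $Y_t$ may be replaced by $\mu_t$ in this expectation. Since $|\mu_t-\bar\mu_t|\le C/n$, we get $\sum_t|EJ_t^\circ|=O(1/n)$.

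Therefore $\mathrm{var}(\phi-\varphi)\to0$. As $E\varphi=\beta_1$, the theorem follows from A.5. ∎

*Proof of Theorem 3.* We use moment matching, a device employed for example by Lepski et al. (1999). Let $p_j=1/4+j/(2L)$ for $j=0,\dots,L$, and put
$$\ell_j=\prod_{k\ne j}\frac{p_k}{p_k-p_j}.$$
Lagrange interpolation gives $\sum_j\ell_jq(p_j)=q(0)$ for every polynomial $q$ of degree at most $L$. Moreover
$$\Lambda=\sum_j|\ell_j|\le\sum_j\frac{(3/4)^L(2L)^L}{j!\,(L-j)!}=\frac{(3L)^L}{L!}\le9^L.$$

Let $U=j$ with probability $|\ell_j|/\Lambda$. Given $U=j$, let all $A_t$ and $R_t$ be independent Bernoulli variables with means $p_j$ and $1/2$, respectively. Alternatively, exchange these two means. Under the two laws $P^\pm$, set
$$Y_t^0=0,\qquad Y_t^1=\pm\,\mathrm{sign}(\ell_j).$$
All four models are correct, and the records are independent given $U$. For $p\in[1/4,3/4]$, the second-moment matrix of $(1,A_t)$ has smallest eigenvalue at least $p(1-p)/(1+p)>1/10$. Thus Table 1 and Conditions 1–3 hold in both versions. Since $\sum_j\ell_j=1$, the two effects are $\pm1/\Lambda$.

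Fix a pattern of treatments and visits. Its probability given $U=j$ is $q(p_j)$ for a polynomial $q$ of degree at most $L$. If the pattern has no treated visit, every recorded outcome is zero under both laws. If it has one, then $q(0)=0$, and so
$$\sum_{\ell_j>0}|\ell_j|q(p_j)=\sum_{\ell_j<0}|\ell_j|q(p_j).$$
The common sign of the outcomes at treated visits is then equally likely to be positive or negative under both laws.

The observed data thus have the same law under $P^+$ and $P^-$. The events $|\check\beta-1/\Lambda|<9^{-L}$ and $|\check\beta+1/\Lambda|<9^{-L}$ are disjoint, so one of them has probability at most $1/2$. ∎

## Supplementary Material C

**Details of the analytical study (Proposition 1)**

(i) Use the regressors of Theorem 3. Let $U$ be Bernoulli$(1/2)$ and $Y_t^0=Y_t^1=U$, so that $\beta_1=0$. Given $U$, let all $A_t$ and $R_t$ be independent Bernoulli variables with means $1/4+U/2$ and $1/2$. The assumptions of Theorem 2 hold.

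Marginally, treatment and visits both have probability $1/2$, and $E(Y_t\mid A_t=a,R_t=1)=1/4+a/2$. The four pooled fits converge to these functions. The pooled estimator therefore converges to $3/4-1/4=1/2$.

(ii) Let the $A_t$ be independent Bernoulli$(1/2)$, with $R_t=1$ and $Y_t^a=a$. Take intercepts only in all four models, so that scenario (a) holds and $\beta_1=1$. The fitted visit weights equal one, so $\tilde Y_t=A_t$.

The fitted treatment probability $\hat p$ is a proportion from $k$ trials, truncated away from zero and one. A Taylor expansion, with $\mathrm{var}(\hat p)=1/(4k)+o(1/k)$, gives
$$E(1/\hat p)=E\{1/(1-\hat p)\}=2+2/k+o(1/k).$$
The window and the blocks are independent, $Ew_t=0$ and $E(w_tA_t)=1$. The mean of the plug-in estimator is therefore $1+1/k+o(1/k)$.

(iii) Keep the law of $(A_t,R_t,Y_t)_{t\ge1}$ from (i), but now take the trait to be constant. Set $Y_t^a=Y_t$ when $A_t=a$. Otherwise draw $Y_t^a$ independently as Bernoulli$(1/4+a/2)$. Then $Y_t^a\perp A_t$ and $Y_t\perp R_t\mid A_t$.

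This law satisfies version C of Table 1 and Conditions 1 and 2, with all four models correct and common coefficients. Its effect is $1/2$. The law in (i) has the same observed-data distribution and effect zero. ∎
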